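# Online Capacitated Facility Location with Arriving Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider metric facility location with hard capacities when the clients are known and the facilities arrive online. A facility can be taken only when it arrives. It may be dismissed later, but only permanently, and clients may be reassigned freely. At every moment the algorithm pays for the facilities it holds, the assignment distances, and a penalty for each unserved client.

Without the triangle inequality this problem contains online covering with arriving subsets. There every algorithm has competitive ratio $\Omega(\sqrt{\rho_{\max}})$, where $\rho_{\max}$ is an unbounded ratio of penalties to costs. We prove that in metric spaces no dependence on costs, capacities or penalties is needed. We give a deterministic $O(1)$-competitive algorithm for clients in a metric of bounded doubling dimension, or in a weighted graph that excludes a fixed minor. For $n$ clients in an arbitrary metric we obtain ratio $O(\log^5 n)$ deterministically, and $O(\log n)$ with randomization against an oblivious adversary. Finally, in arbitrary metrics every deterministic algorithm has ratio $\Omega(\log^* n)$.

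**Keywords** Competitive analysis · Capacitated facility location · Dismissals · Team formation · Sparse partitions

## 1 Introduction

An instance of CAPACITATED FACILITY LOCATION with penalties consists of a set $U$ of $n$ clients and a set $F$ of facilities, located in a metric space $(X,d)$. Client $j$ has one unit of demand and a *penalty* $p_j>0$. Facility $i$ has a *cost* $c_i>0$ and an integer *capacity* $u_i\ge1$. Several clients or facilities may share a location. The problem is the integer program

$$
\begin{aligned}
\min\quad &\sum_i c_ix_i+\sum_{i,j}d(i,j)\,y_{ij}+\sum_j p_jz_j\\
\text{s.t.}\quad &\textstyle\sum_i y_{ij}+z_j=1 &&\forall j\in U\\
&\textstyle\sum_j y_{ij}\le u_ix_i &&\forall i\in F\\
&x_i,\ y_{ij},\ z_j\in\{0,1\}.
\end{aligned}
$$

For $K\subseteq F$, let $\mathrm{COST}(K)$ be the best objective value when $x$ is the indicator vector of $K$.

We study the version in which supply is revealed over time, and call it ONLINE CAPACITATED FACILITY SELECTION (OCFS). The clients are known from the start. At step $t$ a facility $i_t$ arrives, together with its cost, its capacity and its distances to the clients. The algorithm then chooses a set $K_t\subseteq K_{t-1}\cup\{i_t\}$, where $K_0=\emptyset$. It is *$\alpha$-competitive* if, for every $t$, $\mathrm{COST}(K_t)$ is at most $\alpha$ times the optimum over the first $t$ facilities. For randomized algorithms we use expected cost and an oblivious adversary.

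This is the team formation model of Fraigniaud et al. [11], with the hard capacities and reassignments added by Halldórsson and Rawitz [13]. Applicants are interviewed one at a time, each can handle a limited number of tasks, and an applicant who is turned away does not return. In those papers an applicant either can or cannot perform a given task. In OCFS, giving a task to an applicant has a price, such as travel time.

The bounds in [11, 13] are stated in terms of $\rho_{\max}$, the largest ratio between the penalties that one applicant can save and that applicant's cost. With hard capacities, the ratio is $O(\sqrt{\rho_{\max}})$ if $\rho_{\max}$ is known and $O(\sqrt{\rho_{\max}}\log\rho_{\max})$ otherwise [13]. A lower bound of $\Omega(\sqrt{\rho_{\max}})$ holds for randomized algorithms with dismissals [11]. These guarantees therefore deteriorate as penalties grow and service becomes mandatory. Halldórsson and Rawitz suggest a wider study of online problems whose solutions become cheaper with time. We ask whether such a problem, with arbitrary hard capacities, can have a ratio that is independent of the numbers in the input.

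A metric does not suffice without dismissals. A single client with penalty $\rho$, who is offered a facility of cost $\sqrt\rho$ and then possibly one of cost $1$, already forces ratio $\Omega(\sqrt\rho)$.

Even with dismissals, holding a good current solution is not enough. The adversary can in effect remove any client by placing a nearly free facility of capacity one at its location. Hence a competitive algorithm must hold a good solution for *every subset* of the clients, while paying little more than the optimum for the whole set. It must also preserve this property each time the optimum falls and forces further dismissals.

### 1.1 Our Contribution

Our main result is a deterministic algorithm for OCFS with competitive ratio $O(\sigma^3+\sigma\tau^4)$, provided that the clients admit $(\sigma,\tau)$-sparse partitions at every scale (Theorem 1). The ratio is **constant** in Euclidean spaces of fixed dimension, in metrics of bounded doubling dimension, and in trees, planar graphs and all graphs that exclude a fixed minor. Costs, capacities and penalties are arbitrary positive numbers, and nothing about the facilities is known in advance. Given the partitions, the algorithm runs in polynomial time.

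For arbitrary metrics we obtain a deterministic ratio of $O(\log^5 n)$ and a randomized ratio of $O(\log n)$ (Theorem 3). We also prove a deterministic lower bound of $\Omega(\log^* n)$ (Theorem 4). These bounds do not match, but they show that a deterministic constant ratio requires some restriction on the metric. The upper bounds extend to soft capacities, and more generally to any positive nondecreasing cost of capacity.

The algorithm keeps spare facilities near each cluster of clients, for every budget up to a multiple of the cost of serving that cluster. The analysis has two parts. First, clusters at different scales share their spares, so the number of scales does not enter the cost. Second, there is always a near-optimal solution that spends little more on short connections in any cluster than that cluster's own optimum. Such a solution can be moved onto the spares in one step, however many dismissals have occurred.

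### 1.2 Related Work

The closest works are [11, 13], discussed above, and that of Han and Makino [14]. They gave constant-competitive algorithms for online minimization knapsack with removal, which is essentially OCFS on a single point. Emek and Rosén [5] gave an $O(\sqrt n)$-approximation for set cover when the sets are streamed, and discussed a preemptive online version. We are not aware of earlier bounds for OCFS that exploit a nontrivial metric.

In the usual online facility location problem, due to Meyerson [17], clients arrive and facilities are always available. Its ratio is $\Theta(\log n/\log\log n)$, even on a line [10]. Client deletions and capacities were studied in [3], and bounded recourse in [12]. In these models, declining a facility does not make it unavailable.

Offline, constant approximations for hard capacities were obtained by local search [2, 16, 19] and later by linear programming [1]. Sparse partitions were introduced by Jia et al. [15] for universal Steiner trees, and we also use constructions of Filtser [8, 9].

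Several of our tools have precedents. Running all powers of two in parallel appears in [13]. Rerouting along alternating paths is standard in [16, 19]. Our pinning step resembles crown decompositions in kernelization [4], and the proof of Lemma 6 is modeled on the Calderón–Zygmund stopping argument. The lower bound places copies of a graph on the edges of a high-girth hypergraph [6], as in [18].

### 1.3 Paper Organization

Section 2 defines cells and their local problems. Section 3 presents and analyzes the algorithm. Section 4 treats arbitrary metrics, Section 5 derives two further consequences, and Section 6 lists open questions.

## 2 Preliminaries

From now on $F$ is the set of facilities that have arrived, including dismissed ones, and $\mathrm{OPT}$ is the optimum over $F$. We write $c(S)=\sum_{i\in S}c_i$ and $\delta_i=c_i/u_i$.

**Observation 1** *Suppose that some clients each own one facility of capacity one at their own location. Any assignment of all clients can be changed so that each of these facilities serves its owner or nobody. The change alters no load and does not increase the total distance.*

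**Proof** If the facility owned by $j$ serves $j'\ne j$, exchange the facilities serving $j$ and $j'$. By the triangle inequality the total distance does not grow. The number of clients served by their own facility increases, so the process ends. □

In Sections 2 and 3 we replace each penalty $p_j$ by a *dummy* facility at $j$, of cost $p_j$ and capacity one, and require all clients to be served. The dummies belong to $F$ and are initially held by the algorithm. By Observation 1, the optimum is unchanged, and a solution with dummies yields an equally cheap or cheaper solution with penalties.

**Definition 1** [15] The set $U$ is *$(\sigma,\tau)$-sparse* if, for every $\Delta>0$, it has a partition into parts of diameter at most $\Delta$ such that every ball of radius $\Delta/\sigma$ around a client meets at most $\tau$ parts.

Assume that $U$ is $(\sigma,\tau)$-sparse, where $\sigma$ and $\tau$ are positive integers. Put

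$$L=20\sigma,\qquad r_k=L^k,$$

and let $k^*$ be the least integer with $r_{k^*-1}\ge4\sum_jp_j$. For each integer $k\le k^*$, fix a partition as in Definition 1 with $\Delta=10\sigma r_k$. Its parts are the *cells of level $k$*. Cells of different levels are regarded as distinct, and they need not be nested. For a cell $P$ of level $k$, let

$$N_a(P)=\{x\in X: d(x,P)\le a\,r_k\}.$$

**Observation 2**

1. *A point of $X$ lies in $N_5(P)$ for at most $\tau$ cells $P$ of any one level.*
2. *If $P$ has level $k$, then $N_5(P)$ has diameter at most $r_{k+1}$.*

**Proof** All cells within $5r_k$ of a point meet one ball of radius $10r_k$ around a client. The diameter is at most $10\sigma r_k+10r_k\le r_{k+1}$. □

For each facility $i$ fix a nearest client, and let $P_k(i)$ be the cell of level $k$ that contains this client.

The *local problem* of a cell $P$ of level $k$ has the clients in $N_2(P)$, each with penalty $r_k$, and all facilities of $F$. Denote its optimum by $\lambda(P)$. This value never increases over time. An optimal local solution uses no connection longer than $r_k$, so its facilities lie in $N_3(P)$.

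**Lemma 1** *Let $\mathcal Q$ be a set of cells such that no point lies in $N_3(Q)$ for more than $\tau$ cells $Q\in\mathcal Q$.*

1. *We have $\sum_{Q\in\mathcal Q}\lambda(Q)\le\tau\,\mathrm{OPT}$.*
2. *If every $Q\in\mathcal Q$ has lower level than a cell $P$ and satisfies $N_2(Q)\subseteq N_2(P)$, then $\sum_{Q\in\mathcal Q}\lambda(Q)\le\tau\,\lambda(P)$.*

**Proof** Let $O$ be an optimal solution of the whole instance in the first case, and of the local problem of $P$ in the second. Consider $Q\in\mathcal Q$ of level $k$. Serve a client of $N_2(Q)$ as $O$ does if $O$ serves it within distance $r_k$. Otherwise pay $r_k$, which is at most what $O$ pays for this client. Thus $\lambda(Q)$ is at most what $O$ pays for the clients and facilities in $N_3(Q)$. Now sum over $Q$. □

## 3 Competitive Facility Selection in Sparse Metrics

### 3.1 The Algorithm

For every cell, the algorithm keeps an estimate $\hat\lambda(P)$ that never increases and satisfies $\lambda(P)\le\hat\lambda(P)\le\gamma\lambda(P)$, for an absolute constant $\gamma$. Metric facility location with arbitrary hard capacities has a polynomial-time constant-factor approximation [19]. By Observation 1 it applies to the local problems. We take $\hat\lambda(P)$ to be the smallest value it has returned over all prefixes of the input.

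A *reserve* is a pair $R=(P,b)$, where $P$ is a cell and the *budget* $b$ is a power of two with an integer exponent. The level $k$ of $R$ is that of $P$. The reserve is *active* if $b\le16\tau\hat\lambda(P)$, so the set of active reserves only shrinks. It *sees* facility $i$ if

$$i\in N_5(P),\qquad c_i\le b,\qquad \delta_i\le r_{k-1}.$$

Only finitely many active reserves see any facility.

Let $K$ be the set of held facilities. In each step the algorithm *pins* some of them. We write $h(i)$ for the level at which $i$ is pinned, and $h(i)=-\infty$ if $i$ is unpinned or dismissed. The *stock* of a reserve $R$ of level $k$ is

$$S(R)=\{i\in K:\ R\text{ sees }i\text{ and }h(i)<k\}.$$

Put $\kappa=2\tau L$. A reserve with budget $b$ is *full* if $c(S(R))\ge\kappa b$.

---

**Algorithm 1: RESERVE**

When a facility arrives:

1. Add it to $K$, update the estimates, and set $h(i)=-\infty$ for all $i\in F$.
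2. For $k=k^*,k^*-1,\dots$: while some active reserve of level $k$ has a nonempty stock but is not full, set $h(i)=k$ for every $i$ in that stock.
3. While some unpinned $i\in K$ satisfies $c(S(R))-c_i\ge\kappa b$ for every active reserve $R=(P,b)$ that sees $i$, dismiss $i$.

---

Line 2 stops once $r_{k-1}<\min_i\delta_i$, since reserves of such levels see nothing.

**Lemma 2** *At the end of every step, each active reserve of level $k$ that sees some $i\in F$ with $h(i)<k$ is full. This includes the case where $i$ has been dismissed.*

**Proof** We use induction on the steps. Before the first step the statement holds vacuously with $h\equiv k^*$.

Let $h'$ be the function from the previous step, extended by the value $k^*$ on the new facility. No reserve has become active, so after Line 1 the statement holds for $h'$.

We claim that $h\le h'$ throughout Line 2. Suppose that the first violation occurs when a reserve $R=(P,b)$ of level $k$ pins a facility $i$ with $h'(i)<k$. By the statement for $h'$, the reserve sees held facilities with $h'<k$ of total cost at least $\kappa b$. None of them has been pinned, because all earlier pins have level at least $k$ and respect $h\le h'$. Hence $R$ is full, a contradiction.

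Now consider an active reserve $R$ of level $k$ after Line 2. If it sees a dismissed facility, then it is full with respect to $h'$, and hence with respect to $h$. If it sees a held facility with $h<k$, then its stock is nonempty. Pins at lower levels did not change this stock, so $R$ is full by the stopping condition at level $k$.

Finally, a dismissal in Line 3 affects only reserves that see the dismissed facility, and it leaves the active ones full. □

### 3.2 The Facility Cost

Write $(P',b')\prec(P,b)$ if $P'$ has lower level than $P$, $N_5(P')\subseteq N_5(P)$, and $b'\le b$. This is a strict partial order. If $R'\prec R$, then $R$ sees every facility that $R'$ sees.

**Lemma 3** *The budgets in a finite antichain $\mathcal A$ of active reserves sum to at most $32\gamma\tau^3\,\mathrm{OPT}$.*

**Proof** Call $(P,b)\in\mathcal A$ *basic* if no $(P',b')\in\mathcal A$ of lower level has $N_3(P')\cap N_3(P)\neq\emptyset$. Let $\mathcal Q$ be the set of cells of basic reserves. The cells $Q\in\mathcal Q$ for which $N_3(Q)$ contains a given point all have the same level. By Observation 2 and Lemma 1,

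$$\sum_{Q\in\mathcal Q}\lambda(Q)\le\tau\,\mathrm{OPT}. \tag{1}$$

From any $(P_0,b_0)\in\mathcal A$ there is a sequence $(P_0,b_0),\dots,(P_t,b_t)$ in $\mathcal A$ that ends in a basic reserve, has strictly decreasing levels, and satisfies $N_3(P_s)\cap N_3(P_{s+1})\ne\emptyset$. Observation 2 gives $N_5(P_{s+1})\subseteq N_4(P_s)$. Since $\mathcal A$ is an antichain, $b_{s+1}>b_s$. Charge $(P_0,b_0)$ to the cell $Q=P_t$. Then

$$Q\subseteq N_4(P_0)\qquad\text{and}\qquad b_0\le16\gamma\tau\lambda(Q).$$

Fix $Q$ and a client $x\in Q$. Suppose that $(P,b)$ and $(P',b)$ have the same budget and are both charged to $Q$. If $P'$ had lower level than $P$, then $x\in N_4(P)\cap N_4(P')$ would imply $N_5(P')\subseteq N_5(P)$, and the two reserves would be comparable. So they have the same level. By Observation 2, at most $\tau$ reserves of each budget are charged to $Q$.

Summing over powers of two, $Q$ is charged at most $32\gamma\tau^2\lambda(Q)$. The lemma follows from (1). □

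**Lemma 4** *At the end of every step, $c(K)\le32\gamma\tau^3(2\kappa+1)\,\mathrm{OPT}$.*

**Proof** In Line 2 a reserve with budget $b$ pins at most once, and the facilities it pins cost less than $\kappa b$. After $R$ pins, every held facility that it sees is pinned, so no $R'\prec R$ pins anything. Thus the reserves that pin form an antichain.

Call an active reserve *tight* if $0<c(S(R))<(\kappa+1)b$. When Line 3 ends, every unpinned $i\in K$ is seen by a tight reserve. It is therefore seen by a $\prec$-maximal tight reserve, and it lies in the stock of that reserve. The maximal tight reserves form a second antichain.

Apply Lemma 3 to both antichains. □

### 3.3 A Locally Cheap Solution

An optimal solution may spend much more than $\lambda(P)$ near a cell $P$. For instance, it may pass capacity from $P$ to a distant region through chains of short connections. The reserves of $P$ cannot cover such spending. We therefore shortcut these chains, which moves their cost to a higher level. This construction is used only in the analysis.

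A *linking* assigns every client to a facility of $F$, respecting capacities. Each assigned pair $(j,i)$ is called a *link* and carries a *weight* $w\ge d(j,i)+\delta_i$. The *mass* $m(E)$ of a set $E$ of links is their total weight plus the total cost of the distinct facilities they use. Mass is monotone and subadditive, and it is additive on sets that share no facility.

**Lemma 5** *Let $Q$ be a cell of level $k$, and let $E$ be a set of links whose facilities lie in $N_1(Q)$. The linking can be changed by removing all links of $E$, and possibly others, and adding links of two kinds.*

- *Local links, whose facilities lie in $N_3(Q)$.*
- *Merged links, of weight greater than $r_k$. A merged link with facility $i$ and weight $w$ has a set of removed links as its parts. Some part belongs to $E$, and some part has facility $i$. Every part, with facility $i'$ and weight $w'$, satisfies $d(i,i')+w'\le w$. Distinct merged links have no common part.*

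*The mass of the local links, plus the total amount by which the merged links outweigh their parts, is at most $2\lambda(Q)$.*

**Proof** Let $Y$ be an optimal solution of the local problem of $Q$. Split each facility $i$ into $u_i$ slots, and view both the linking and $Y$ as matchings between clients and slots. Direct the links from slots to clients, and the edges of $Y$ from clients to slots. The union consists of disjoint directed paths and cycles. Every client has an incoming edge, so every path starts at a slot.

Change only the components that contain a link of $E$. Remove all their links. Each of their clients $j$ that $Y$ assigns to a facility $i$ takes its slot in $Y$, with weight $d(j,i)+\delta_i$. These are the local links.

A client $j$ is left without a slot only if it ends a path. Give it the first slot of that path, which is now vacant. The parts of this merged link are the old links on the path. Its weight is the sum of their weights and of the lengths of the $Y$-edges on the path. If $j\in N_2(Q)$, we also add the penalty $r_k$ that $Y$ pays for $j$.

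The triangle inequality shows that this weight is valid and that the inequality for parts holds. The weight exceeds $r_k$ if $j\in N_2(Q)$. Otherwise the path leads from a facility in $N_1(Q)$ to a point outside $N_2(Q)$, and again the weight exceeds $r_k$.

Let $Y$ have facility cost $f$, connection cost $g$ and penalty cost $p$. The local links have total weight at most $g+f$, and their facilities cost at most $f$. The merged links outweigh their parts by at most $g+p$. The sum is at most $2(f+g+p)=2\lambda(Q)$. □

We call this operation a *repair* of $Q$. A link is *$k$-short* if its weight is at most $r_k$. For a cell $P$ of level $k$, let $T(P)$ be the mass of the $(k-1)$-short links whose facility $i$ has $P_k(i)=P$.

**Lemma 6** *There is a linking of total mass at most $4\,\mathrm{OPT}$ in which $T(P)\le8\tau\lambda(P)$ for every cell $P$.*

**Proof** Start with an optimal solution and the weights $d(j,i)+\delta_i$. Its mass is at most $2\,\mathrm{OPT}$. Perform rounds $k=k^*-1,k^*-2,\dots$ until $r_k<\min_i\delta_i$.

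At the start of round $k$, for each cell $Q$ of level $k$, let $E_Q$ be the set of $k$-short links whose facility $i$ has $P_k(i)=Q$. These facilities lie in $N_1(Q)$, and different sets $E_Q$ share no facility. Call $Q$ *heavy* if $m(E_Q)>4\lambda(Q)$. Repair the heavy cells one after another, each with what remains of $E_Q$. The merged links of this round are not $k$-short, so:

$(*)$ At the end of round $k$, each $k$-short link either belongs to $E_Q$ for a cell $Q$ that is not heavy, or is a local link of a heavy cell of this round.

*Total mass.* Let $M_k$ be the mass of the $k$-short links at the start of round $k$. Let $W_k$ be the sum of $2\lambda(Q)$ over the heavy cells of level $k$. The sets $E_Q$ of these cells have total mass at least $2W_k$, and their local links have mass at most $W_k$. By $(*)$, $M_{k-1}\le M_k-W_k$. Hence $\sum_kW_k\le2\,\mathrm{OPT}$. By Lemma 5, round $k$ increases the total mass by at most $W_k$, so the final mass is at most $4\,\mathrm{OPT}$.

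*Mass near a cell.* Fix a cell $P$ of level $k+1$. Let $A$ be the mass, at the end of round $k$, of the $k$-short links whose facility is within $4r_k$ of $P$. By $(*)$, each cell $Q$ of level $k$ contributes at most $4\lambda(Q)$ to $A$. It contributes only if $N_3(Q)$ has a point within $4r_k$ of $P$. In that case $N_2(Q)\subseteq N_2(P)$, since $4r_k+r_{k+1}\le2r_{k+1}$. Lemma 1 gives

$$A\le4\tau\lambda(P). \tag{2}$$

We next bound the effect of the later rounds. For $\ell<k$ put $s_\ell=2r_k+2r_{\ell+1}$, so that $s_{k-1}=4r_k$ and $s_\ell\ge s_{\ell-1}+r_{\ell+1}$. Let $A_\ell$ be the mass, at the start of round $\ell$, of the $\ell$-short links whose facility is within $s_\ell$ of $P$. Then $A_{k-1}\le A$.

Call a heavy cell $Q$ of level $\ell$ *relevant* if $N_3(Q)$ has a point within $s_{\ell-1}$ of $P$. Let $V_\ell$ be the sum of $2\lambda(Q)$ over the relevant cells of level $\ell$. For a relevant $Q$, all of $N_3(Q)$ is within $s_\ell$ of $P$, so $E_Q$ is counted in $A_\ell$. Round $\ell$ removes these sets, whose total mass is at least $2V_\ell$. Every new link counted in $A_{\ell-1}$ is a local link of a relevant cell. Thus $A_{\ell-1}\le A_\ell-V_\ell$, and

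$$\sum_{\ell<k}V_\ell\le A. \tag{3}$$

Finally, call a link with facility $i$ and weight $w$ *close* if $w\le r_k$ and $d(i,P)+w\le2r_k$. Every link counted in $T(P)$ is close. At the end of round $k$, the close links have mass at most $A$.

By Lemma 5, all parts of a close merged link were close, and one of them had the same facility. Hence a later repair of a cell $Q$ increases the mass of the close links by at most $2\lambda(Q)$. It can do so only if a local link or a link of $E_Q$ is close. In either case $N_3(Q)$ has a point within $2r_k$ of $P$, so $Q$ is relevant. By (2) and (3), the final mass of the close links is at most $2A\le8\tau\lambda(P)$. □

### 3.4 The Connection Cost

**Lemma 7** *At the end of every step, all clients can be assigned to $K$, within the capacities, at total distance at most $4(L^3+1)\,\mathrm{OPT}$.*

**Proof** The transportation polytope is integral, so a fractional assignment suffices. Begin with the linking of Lemma 6. The *level* of a link of weight $w$ is the integer $k$ with $r_{k-2}<w\le r_{k-1}$. It is at most $k^*$, because $w\le4\,\mathrm{OPT}\le4\sum_jp_j$.

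Each facility $i$ releases demand by the following two rules.

1. A client whose link to $i$ has level $k>h(i)$ is released at level $k$.
2. If clients remain at $i$ and $h(i)<k^*$, then $c_i/r_{h(i)}$ further units are released at level $h(i)+1$. If fewer units remain, all of them are released.

A dismissed facility has $h(i)=-\infty$ and releases everything. Rule 2 makes room at the pinned facilities.

*Placing the released demand.* Fix a cell $P$ of level $k$. Consider the demand released at level $k$ by the facilities $i$ with $P_k(i)=P$, and suppose that there is some. Each facility releasing this demand has $h(i)<k$ and a $(k-1)$-short link. Therefore $d(i,P)\le r_{k-1}$, $\delta_i\le r_{k-1}$ and $c_i\le T(P)$.

Let $b$ be the least power of two with $b\ge T(P)$. By Lemma 6, the reserve $R=(P,b)$ is active. It sees the releasing facilities, so it is full by Lemma 2.

Each client released by Rule 1 has weight greater than $r_{k-2}$, and Rule 2 releases at most $c_i/r_{k-1}$ units from $i$. So the demand under consideration is at most $T(P)/r_{k-2}\le b/r_{k-2}$. Spread it over $S(R)$ in proportion to cost. A facility $i'\in S(R)$ receives at most $c_{i'}/(\kappa r_{k-2})$ units.

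*Capacities.* Let $k$ be the lowest level at which $i'$ receives demand. At each level it receives from at most $\tau$ cells, so in total it receives at most

$$\sum_{k'\ge k}\frac{\tau\,c_{i'}}{\kappa\,r_{k'-2}}\le\frac{2\tau\,c_{i'}}{\kappa\,r_{k-2}}=\frac{c_{i'}}{r_{k-1}}.$$

This is at most $u_{i'}$, since a reserve of level $k$ sees $i'$ and hence $\delta_{i'}\le r_{k-1}$. That settles the case where $i'$ has released all of its original demand. Otherwise, since $h(i')\le k-1<k^*$, Rule 2 has released $c_{i'}/r_{h(i')}\ge c_{i'}/r_{k-1}$ units from $i'$. Its load has then not increased.

*Distance.* A unit released at level $k$ moves between two facilities of $N_5(P)$, which adds at most $r_{k+1}$ to its distance. Under Rule 1 this is less than $L^3$ times the weight of its link. Under Rule 2 the units released from $i$ add at most $c_ir_{k+1}/r_{k-1}=L^2c_i$. The total distance is thus at most $L^3+1$ times the mass of the linking. □

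**Theorem 1** *If $U$ is $(\sigma,\tau)$-sparse, then Algorithm RESERVE is $O(\sigma^3+\sigma\tau^4)$-competitive for OCFS. Given the partitions, it runs in polynomial time.*

**Proof** Add the bounds of Lemmas 4 and 7, with $L=20\sigma$ and $\kappa=40\sigma\tau$. The numbers of levels and budgets for which an active reserve sees a facility are polynomial in the encoding length of the input. Each iteration of a while loop pins or dismisses a facility. □

Metrics of doubling dimension $D$ are $(O(D),\tilde O(D))$-sparse [8]. Shortest-path metrics of weighted graphs that exclude the complete graph on $t$ vertices as a minor are $(O(t),O(t^2))$-sparse [9]. Sparsity is inherited by subsets, so we obtain the following.

**Corollary 2** *OCFS has a deterministic algorithm with ratio $\tilde O(D^5)$ for clients in a metric of doubling dimension $D$, and with ratio $O(t^9)$ for clients in a weighted graph that excludes a minor on $t$ vertices. In particular, the ratio is constant in the Euclidean plane and in planar graphs.*

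## 4 Arbitrary Metrics

### 4.1 Upper Bounds

**Theorem 3** *For $n\ge2$ clients in any metric, OCFS has a deterministic $O(\log^5n)$-competitive algorithm. It also has a randomized algorithm that is $O(\log n)$-competitive against an oblivious adversary.*

**Proof** Every $n$-point metric is $(O(\log n),O(\log n))$-sparse [15], so the first bound follows from Theorem 1.

By [7], one can sample an ultrametric $d'\ge d$ on the client locations with $\mathbb E[d'(j,j')]=O(\log n)\,d(j,j')$ for all $j,j'$. An ultrametric is $(1,1)$-sparse, since its balls of radius $\Delta$ form a partition and have diameter at most $\Delta$.

Attach each arriving facility $i$ to its nearest client $j_i$ by an edge of length $d(i,j_i)$. Then $d'(j,i)=d'(j,j_i)+d(j_i,i)\ge d(j,i)$. Since $d(j,j_i)\le2d(j,i)$, we also have $\mathbb E[d'(j,i)]=O(\log n)\,d(j,i)$.

Run RESERVE with $d'$. At any fixed time its true cost is at most a constant times the optimum under $d'$. The expectation of that optimum is $O(\log n)\,\mathrm{OPT}$. □

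### 4.2 A Deterministic Lower Bound

A *cycle of length $\ell\ge2$* in a hypergraph is a cycle of length $2\ell$ in its vertex–edge incidence graph. We need a quantitative form of a theorem of Erdős and Hajnal [6], and we include its standard proof.

**Lemma 8** *Let $N,g\ge2$ be integers and $0<\varepsilon\le1/2$. There is an $N$-uniform hypergraph on $\nu\le(N/\varepsilon)^{O(Ng)}$ vertices that has no cycle of length at most $g$, and in which every set of at least $\varepsilon\nu$ vertices contains an edge.*

**Proof** Put $a=\lceil16(2/\varepsilon)^N\rceil$ and $\nu=4g(aN^2)^g$. Choose $a\nu$ independent uniformly random $N$-sets as edges.

A fixed set of at least $\varepsilon\nu\ge2N$ vertices contains each edge with probability at least $(\varepsilon/2)^N$. By the Chernoff bound, it contains fewer than $8\nu$ edges with probability at most $e^{-2\nu}$. This happens for some such set with probability less than $1/2$.

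The expected number of cycles of length $\ell$ is at most $(a\nu^2)^\ell(N/\nu)^{2\ell}=(aN^2)^\ell$. So with probability at least $3/4$ there are at most $\nu$ cycles of length at most $g$. Take an outcome with both properties and delete one edge from each short cycle. □

**Theorem 4** *Every deterministic algorithm for OCFS in arbitrary metrics has competitive ratio $\Omega(\log^*n)$ on instances with at most $n$ clients. This holds even if all penalties are equal and there are only two combinations of cost and capacity.*

**Proof** Fix an integer $D\ge2$, and put $q=3D$ and $\varepsilon=1/D^2$. Let $G_0$ be a clique on $q$ vertices. To obtain $G_{s+1}$, apply Lemma 8 with $N=|V(G_s)|$ and $g=2D+1$, and place a copy of $G_s$ on every hyperedge. Each step takes $N$ vertices to at most $2^{O(N^3)}$. Thus $G=G_D$ has $n$ vertices with $\log^*n=O(D)$.

Place a client with penalty $D$ at every vertex of $G$, and let $d=\min\{D,\operatorname{dist}_G\}$. A *large* facility has cost and capacity $q$. A *small* facility has cost $1/n$ and capacity one. Suppose that an algorithm has ratio less than $D/3$.

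The adversary first presents a large facility at every vertex. It then runs $D$ phases. After $s$ phases it maintains a copy $H_s$ of $G_{D-s}$, with vertex set $X_s$, such that:

- one small facility has been presented at each vertex outside $X_s$;
- each large facility $i$ still held has a *gate* $v_i\in X_s$ with

$$d(i,x)\ge\min\{D,\ s+\operatorname{dist}_{H_s}(v_i,x)\}\qquad\text{for all }x\in X_s. \tag{4}$$

Initially $H_0=G$, and the gate of a facility is its location.

*Choosing the next copy.* A maximal family of disjoint hyperedges misses less than an $\varepsilon$ fraction of the vertices. By induction, $H_s$ has disjoint $q$-cliques that cover all but a $D\varepsilon=1/D$ fraction of $X_s$. Serve each clique by one large facility, pay the penalties for the rest of $X_s$, and use the small facilities outside $X_s$. This gives $\mathrm{OPT}\le3|X_s|+1\le4|X_s|$.

The algorithm therefore holds fewer than $(D/3)\cdot4|X_s|/q<|X_s|/2$ large facilities. So some hyperedge of the hypergraph underlying $H_s$ contains no gate. Let it be $X_{s+1}$, and let $H_{s+1}$ be the copy placed on it. The adversary presents small facilities on $X_s\setminus X_{s+1}$.

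*Updating the gates.* No walk in $H_s$ of length at most $2D$ joins two distinct vertices of $X_{s+1}$ while avoiding the edges of $H_{s+1}$. Such a walk would give a hypergraph cycle of length at most $2D+1$.

Hence all paths in $H_s$ of length less than $D$ from $v_i$ to $X_{s+1}$ enter $X_{s+1}$ at the same vertex, and afterwards use only edges of $H_{s+1}$. Make this vertex the new gate, or choose any vertex if there is no such path. Since $v_i\notin X_{s+1}$, inequality (4) holds for $s+1$.

*The final cost.* After $D$ phases, $X_D$ is a $q$-clique, so $\mathrm{OPT}\le2q$. Let $\phi(x)$ be the distance from $x$ to the nearest large facility still held, or $D$ if there is none. By (4), $\phi=D$ on $X_D$.

A client $j$ pays at least $\phi(j)$ if it is unserved or uses a large facility. It pays at least $\phi(j)-\phi(x)$ if it uses the small facility at $x$. Each small facility is used at most once, so the algorithm pays at least

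$$\sum_{j}\phi(j)-\sum_{x\notin X_D}\phi(x)=qD.$$

Its ratio is thus at least $D/2$, a contradiction. □

## 5 Soft Capacities and Subsets of Clients

Suppose that facility $i$ offers any capacity $x\in\{1,\dots,n\}$ at a nondecreasing cost $c_i(x)\in(0,\infty]$. The algorithm chooses a capacity on arrival and may afterwards only reduce it. Capacity zero is free. Soft capacities are the case $c_i(x)=c_i\lceil x/u_i\rceil$.

**Corollary 5** *Theorems 1 and 3 and Corollary 2 hold for such cost functions.*

**Proof** For each power of two $b$, present a piece of cost $b$ and capacity $|\{x:b/2<c_i(x)\le b\}|$ at the location of $i$, omitting empty pieces. Keep the capacity of $i$ equal to the total capacity $x$ of its held pieces. If the most expensive held piece costs $b$, then $c_i(x)\le b$. Conversely, any capacity $x$ of finite cost is provided by pieces of total cost less than $4c_i(x)$. The ratio grows by a factor of at most $4$. □

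The online guarantee also implies an offline statement. For an instance without penalties, let $\mathrm{OPT}(J)$ be the optimal cost of serving $J\subseteq U$.

**Corollary 6** *Consider a feasible instance without penalties in which $U$ is $(\sigma,\tau)$-sparse, and let $\alpha$ be the ratio in Theorem 1. There is a set $K$ of facilities with $c(K)\le\alpha\,\mathrm{OPT}(U)$ that contains, for every $J\subseteq U$, a solution for $J$ of cost at most $\alpha\,\mathrm{OPT}(J)$.*

**Proof** Give all clients a penalty greater than $\alpha(\mathrm{OPT}(U)+1)$. Present all facilities to RESERVE, and let $K$ be the set of these facilities that it holds.

Given $J$, continue the run with a facility of capacity one at each client of $U\setminus J$, at total cost $\eta\le1$. The resulting solution costs at most $\alpha(\mathrm{OPT}(J)+\eta)$, so it pays no penalty. By Observation 1, we may assume that it serves $J$ only from $K$. Now let $\eta$ tend to zero. □

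## 6 Conclusion

With dismissals and metric assignment costs, the $\sqrt{\rho_{\max}}$ barrier for arriving resources disappears, even under hard capacities. The competitive ratio is constant in doubling and minor-free metrics, and at most polylogarithmic in the number of clients in every metric.

For arbitrary metrics, the deterministic ratio lies between $\Omega(\log^*n)$ and $O(\log^5n)$. The adversary of Theorem 4 adapts to the facilities that are held, so a constant randomized ratio remains possible. Our algorithm also places no limit on reassignments, and it is open how few of them suffice for a constant ratio.
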